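# Random Transforms Make Deep Tensor Neural Networks Shallow: Sharp Robust Margins and a Rank Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with t-product layers (t-NNs) multiply in a transformed domain and apply the ReLU in the original one. The known bounds on their robust generalization and implicit bias have the same form for every orthogonal transform. We show that the transform nevertheless governs what depth can do. For most transforms on $c$ channels, all ReLU layers but the last can be deleted without changing any decision whose normalized margin exceeds $C2^{-L}\sqrt{(\log c)/c}$. This holds for all weights, all widths and all depths $L\le\sqrt{c/\log c}$ at once.

The threshold is sharp. For a fixed classification task given in the transformed domain, the best normalized robust margin has exact order $2^{-L}\big(r^{-L/2}+\sqrt{(\log c)/c}\big)$, where $r$ is a rank attached to the task. Consequently, minimum-norm t-NNs undergo a transition within a bounded number of layers of depth $\log(c/\log c)/\log r$. Their weights are close to transformed rank $r$ below this depth and close to rank one above it.

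## 1 Introduction

Multi-channel data, such as multispectral images and time series, often become simple after an orthogonal transform along the channels. The t-product [2] builds this observation into an algebra, and t-NNs [3] use that algebra in their linear layers. The transform is a design choice. The discrete cosine transform (DCT) is common, and random orthogonal matrices have also been used in tensor recovery [4].

Wang et al. [1] developed a learning theory for t-NNs whose ReLU acts in the original domain. They bounded the adversarial generalization gap through the product of the Frobenius norms of the weights. They also showed that deep minimum-norm t-NNs have small stable rank in the transformed domain. The transform appears in none of these bounds. Yet the weights and the activation act in two different bases, and the transform is the change of basis between them. We study its effect through four questions.

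- *Does the transform affect how nonlinear a t-NN can be?* Yes. In Sec. 3.1 we introduce a coefficient $\mu$ that equals $1$ for the DCT and is $O(\sqrt{(\log c)/c})$ for most transforms. In Sec. 3.2 we show that when $\mu$ is small, every deep t-NN makes its confident decisions as a one-layer t-NN does.
- *What does this imply for robust generalization?* Sec. 3.3 gives a large-margin bound whose complexity term is free of the widths and the depth, and logarithmic in $c$.
- *What robust margin can a deep t-NN attain?* Sec. 4.2 determines its order for random transforms, with matching upper and lower bounds.
- *Which transformed rank does norm minimization select?* Sec. 4.3 shows that it is $r$ up to a critical depth and one beyond it.

## 2 Notations and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The absolute value and the ReLU $\sigma(z)=\max\{z,0\}$ act entrywise. We put
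$$\varepsilon:=\sqrt{(\log c)/c}.$$
"With high probability" (w.h.p.) means with probability tending to one as $c\to\infty$.

### 2.1 The t-Product

Let $M\in\mathbb R^{c\times c}$ be orthogonal, with rows $m_1^\top,\dots,m_c^\top$. We write a t-vector of size $n\times1\times c$ as a matrix $x\in\mathbb R^{n\times c}$. Its transformed *slices* are $\hat x_k=xm_k$. A t-matrix $W$ is specified by its transformed slices $\hat W_1,\dots,\hat W_c$, and the t-product is
$$Wx:=W*_Mx=\sum_{k=1}^c\hat W_k\hat x_km_k^\top .$$

In orthonormal coordinates, $x\mapsto Wx$ is the block-diagonal matrix with blocks $\hat W_k$. The singular values $s_1(W)\ge s_2(W)\ge\cdots$ (padded with zeros), the rank, and the stable rank $r_{\rm stb}(W)=\|W\|^2/s_1(W)^2$ all refer to this matrix. The rank is at least the tubal rank $\max_k\operatorname{rank}\hat W_k$. We take singular value decompositions block by block, so their truncations are again t-matrices.

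### 2.2 Neural Networks with t-Product Layers

As in [1], a t-NN with $L$ t-product layers maps $x\in\mathbb R^{d\times c}$ to
$$f(x)=\big\langle w,\sigma(W_L\,\sigma(\cdots\sigma(W_1x)\cdots))\big\rangle .$$
All weights are assumed nonzero. Let $B=\|w\|\prod_l\|W_l\|$, and let $\bar w$ and $\bar W_l$ be the weights scaled to unit norm. Define
$$F(x)=\frac{2^{L-1}f(x)}{B},\qquad A=\bar W_L\cdots\bar W_1,\qquad G(x)=\langle\bar w,\sigma(Ax)\rangle .$$
Thus $F$ is a rescaling of $f$, and $G$ is the one-layer t-NN obtained by deleting every ReLU but the last. Finally,
$$D=\sum_{l=1}^L\big(1-r_{\rm stb}(W_l)^{-1/2}\big)\in[0,L]$$
measures how far the layers are from having rank one.

## 3 Depth Collapse for General t-NNs

### 3.1 The Nonlinearity of a Transform

Since $2\sigma(z)=z+|z|$, the nonlinear part of the ReLU is the absolute value. The following quantity measures how much of it a single slice can receive.

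**Definition 1 (Nonlinearity coefficient).**
$$\mu=\mu(M):=\max_{k\le c}\ \max_{\|a\|_1\le1}\ \big|\langle m_k,|M^\top a|\rangle\big| .$$

**Lemma 1 (Size of $\mu$).**

1. *For every $M$ we have $c^{-1/2}\le\mu\le1$. If some row of $M$ is nonnegative, then $\mu=1$.*
2. *Let $\zeta\in\{\pm1\}^c$ be uniformly random and let $\nu=\max_k\|m_k\|_4^2$. With probability at least $1-4/c$, we have $\mu(M\operatorname{diag}\zeta)\le\nu\sqrt{6\log c}$.*
3. *If $M$ is Haar distributed, then $\mu\le5\varepsilon$ w.h.p.*

**Remark.** The DCT has a constant row, so $\mu=1$. It also has $\nu\le\sqrt{2/c}$, so random column signs give $\mu\le5\varepsilon$ w.h.p. Changing column signs preserves the t-product algebra up to isomorphism, along with all ranks, singular values and Frobenius norms. Only the ReLU can detect the change.

### 3.2 Collapse to One Layer

**Theorem 2 (Depth collapse).** *Suppose $\mu\le1/4$. For every t-NN and every input $x$, there is a number $\eta\in[e^{-4\mu L},e^{4\mu L}]$ such that*
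$$|F(x)-\eta\,G(x)|\le100\,\mu\,e^{12\mu L-D/4}\,\|x\| .$$

For $L=O(1/\mu)$, the networks $f$ and $G$ therefore have the same sign wherever $|f(x)|/B>C2^{-L}\mu\|x\|$. The statement is deterministic. It covers weights trained with knowledge of $M$, as well as adversarial inputs.

**Remark.** Adding up the errors of the individual layers would give $\mu L$ in place of $\mu$. The proof shows that the part of the error that accumulates only rescales the output by the positive factor $\eta$. This is what makes Theorem 5 sharp. The factor $e^{-D/4}$ says that the remaining nonlinearity survives only through layers of nearly rank one, and it leads to Theorem 6.

### 3.3 Robust Generalization

Let the adversary add any element of a compact convex set $\mathcal U$. Write $\tilde F(x,y)=\min_{x'\in x+\mathcal U}yF(x')$ for $y\in\{\pm1\}$.

**Corollary 3 (Robust margin bound).** *Suppose $\mu\le1/4$ and that all perturbed inputs have norm at most $R$. Put $\theta=200Re^{20\mu L}(\mu+2^{-L/2})$. For any $t>0$, with probability at least $1-e^{-t}$ over $N$ i.i.d. examples, every t-NN with $L$ layers satisfies*
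$$\mathbb P\big(\tilde F(x,y)\le0\big)\le\frac1N\sum_{i=1}^N\mathbf 1\{\tilde F(x_i,y_i)\le\theta\}+C\sqrt{\frac{d+\log c+t}{N}},$$
*where $C$ is an absolute constant.*

For example, suppose $f$ has robust training margin one, $B=O(2^L)$, and $1\ll L\le1/\mu$. Then the first term vanishes. For the same network, the bounds in [1, Theorems 5 and 6] carry the factor $B$ and the square root of a parameter count.

## 4 Robust Margin and Implicit Bias under Random Transforms

### 4.1 The Separation Rank of a Task

The t-SVD framework models data that are simple in the transformed domain. We therefore fix a task in that domain, and let the transform and the number of channels vary.

**Assumption 4.** Fix $d$, $K$, a radius $\xi\ge0$, and finitely many labelled points $u_i=(u_{i1},\dots,u_{iK})\in(\mathbb R^d)^K$, with both labels present. The training inputs are $x_i=\sum_{k\le K}u_{ik}m_k^\top$. Let $\Omega_y$ be the union of the closed balls of radius $\xi$ around the points $u_i$ with label $y$. We assume that no line through the origin meets both $\Omega_{+1}$ and $\Omega_{-1}$.

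When these balls lie in an open half-space through the origin, the last condition is necessary for any bias-free ReLU network to classify robustly.

**Definition 2 (Separation rank).** The separation rank $r$ is the least value of $\sum_k\operatorname{rank}P_k$, over orthogonal projections $P_1,\dots,P_K$ of $\mathbb R^d$, for which some finite sum
$$h(u)=\sum_jv_j\,\sigma\Big(\sum_{k\le K}\langle a_{jk},P_ku_k\rangle\Big)\tag{1}$$
is positive on $\Omega_{+1}$ and negative on $\Omega_{-1}$.

Under Assumption 4 we have $1\le r\le Kd$ (Sec. B.2). The value $r=1$ means that a linear functional of one slice separates the classes. Every larger value also occurs. Take $d=1$ and $K\ge2$, label $(1,\dots,1)$ positive, and label negative the $K$ points obtained by doubling one of its coordinates. For small $\xi$ the assumption holds and no slice can be discarded, so $r=K$.

### 4.2 The Optimal Robust Margin

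The normalized robust margin of a t-NN is
$$\gamma(f)=\frac1B\,\min_i\ \min_{\|x-x_i\|\le\xi}y_if(x).$$
The adversary may perturb all $c$ slices. Let $\gamma_L^*$ be the maximum of $\gamma(f)$ over t-NNs with $L$ layers of given widths.

**Theorem 5 (Sharp robust margin).** *Under Assumption 4, there are constants $C$ and $d_*$, depending only on the task, such that the following holds w.h.p. for Haar distributed $M$. For all $L\ge1$ and all hidden widths at least $d_*$,*
$$C^{-1}\,2^{-L}\big(r^{-L/2}+\varepsilon\big)\ \le\ \gamma_L^*\ \le\ Ce^{60\varepsilon L}\,2^{-L}\big(r^{-L/2}+\varepsilon\big).$$
*In particular, the two sides agree up to a constant for $L\le\sqrt{c/\log c}$.*

The two terms come from two designs. The first carries $r$ linear features to the last layer and pays a factor $\sqrt r$ per layer. The second computes the label in the first two layers and pays a factor $1/\varepsilon$ once. In the stated range, no network beats the better of these designs by more than a constant. It also follows that the order $\varepsilon$ of the error in Theorem 2 cannot be improved.

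**Remark.** Let $K=1$ and let $M$ be the DCT, with constant first row. Then $\sigma(um_1^\top)=\sigma(u)m_1^\top$. As in [5], one can compute $(\sigma(h),\sigma(-h))$ and carry it through $2\times2$ identity matrices in the first slice. This gives $\gamma_L^*\ge C^{-1}2^{-L/2}$ for every $r$. The upper bound of Theorem 5 uses only $\mu\le5\varepsilon$, so it applies to the randomly signed DCT. Changing signs thus shrinks the best margin by a factor exponential in the depth.

### 4.3 A Rank Transition for Minimum-Norm t-NNs

The implicit bias analysis of [1] leads to the problem of minimizing $\|w\|^2+\sum_l\|W_l\|^2$ subject to robust margin one. With worst-case perturbations, its global optima maximize $\gamma(f)$, by homogeneity and the AM–GM inequality. Define
$$L_*=\frac{\log(c/\log c)}{\log r},\qquad q=\begin{cases}r,&L<L_*,\\1,&L\ge L_*,\end{cases}$$
with $L_*=\infty$ when $r=1$.

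**Theorem 6 (Rank transition).** *In the setting of Theorem 5, there is a constant $C'$, depending only on the task, such that the following holds w.h.p. Suppose $|L-L_*|\ge C'$ and $\gamma(f)=\gamma_L^*$. Then there are t-matrices $Q_l$ of rank $q$, with all nonzero singular values equal to one, such that*
$$\sum_{l=1}^L\Big\|\frac{W_l}{\|W_l\|}-\frac{Q_l}{\sqrt q}\Big\|^2\le C'(1+\varepsilon L).$$

The quantity bounded in [1, Theorem 10] is the harmonic mean $H=L/\sum_lr_{\rm stb}(W_l)^{-1/2}$. That bound tends to $\sqrt{c\,m_J}$ as $L\to\infty$, where $m_J\ge2$ is the last width of a network that fits the data. Theorem 6 gives
$$\big|H^{-1}-q^{-1/2}\big|\le\sqrt{C'(1/L+\varepsilon)}.$$
For $q=1$ it gives $\limsup_{L\to\infty}H\le1+O(\varepsilon)$. It also provides an approximation by tensors of low tubal rank in Frobenius norm, which is the kind of property assumed in [1, Sec. 4.3].

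## 5 Related Works

**Low-rank bias of deep networks.** Timor, Vardi and Shamir [5] bounded $H$ by about $\sqrt2$ for deep fully connected classifiers, and [1] adapted their argument to t-NNs. Jacot [6] proved that most layers of a deep network of nearly minimal norm are close to partial isometries, given a matching Jacobian rank. The last step of our proof of Theorem 6 follows his log-determinant argument. Wen and Jacot [7] treated convolutional networks, where the transform has a constant row. Depth is also known to promote sparse spectra in linear convolutional networks [8], and low rank in linear layers followed by one ReLU layer [9].

**Linearization and capacity control.** Plan and Vershynin [10] showed that a nonlinearity applied to Gaussian measurements of a structured signal acts like a rescaling plus noise. Lemma 1 reflects the same principle. Bietti and Bach [11] showed that deep and shallow ReLU networks have essentially the same approximation power in kernel regimes. Golowich, Rakhlin and Shamir [12] approximated a deep norm-bounded network by a shallower one followed by a univariate function. Shamir [13] recently obtained width-free standard generalization bounds by charging errors to the norm lost in each layer. A related telescoping sum appears in our proof of Theorem 2.

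The present results differ from these works in three ways.

- The collapse is uniform over all weights. It needs no random initialization or kernel approximation.
- The inner linear layers, which are part of the architecture in [8, 9], arise here from a fully nonlinear network.
- The margin is determined up to a constant, and the change of rank is located up to a bounded number of layers.

## 6 Concluding Remarks

Transforms that define isomorphic t-product algebras can define very different networks. Under a random transform, a t-NN must pay a factor of order $\sqrt{c/\log c}$ in norm before its inner ReLUs can change a decision. This cost determines both the best robust margin and the depth at which the optimal rank drops to one.

**Limitations.** The constants are not optimized, and the bounds are informative only for large $c$. Theorems 5 and 6 concern a fixed task and global optima, which gradient flow need not reach. For inputs spread evenly over all slices, $F$ is already no larger than the order of the error in Theorem 2. That theorem should then be applied from the second layer on.

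**Discussions.** A nonnegative row, such as the constant row of the DCT, gives $\mu=1$ and permits the larger margins noted in Sec. 4.2. This is a reason to keep such a row when a transform is learned or randomized. The exact order of $\gamma_L^*$ for $L\gg\sqrt{c/\log c}$ remains open.

# Appendix

Sections A and B prove the results of Sections 3 and 4. Section C states the standard tools (T1)–(T6) that the proofs use.

## A Depth Collapse for General t-NNs

### A.1 Proof of Lemma 1

**Part 1.** The vector $|M^\top a|$ has norm $\|a\|\le1$, so $\mu\le1$. Coordinate vectors $a$ give the unit vectors $|m_j|$. Each has a coefficient of size at least $c^{-1/2}$ in the basis $(m_k)$, and a coefficient equal to one if $m_j\ge0$.

**Part 2.** The coefficient $\mu(M\operatorname{diag}\zeta)$ is the largest of the $2c$ variables
$$Z_k^\pm=\sup_{\|a\|_1\le1}\ \pm\sum_i\zeta_iM_{ki}\,|(M^\top a)_i| .$$
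Apply (T1) with $t_i=M_{ki}(M^\top a)_i$ and $\varphi_i(t)=\pm\operatorname{sgn}(M_{ki})|t|$. For $\lambda>0$,
$$\mathbb Ee^{\lambda Z_k^\pm}\le\mathbb E\exp\Big(\lambda\max_j\Big|\sum_i\zeta_iM_{ki}M_{ji}\Big|\Big)\le2c\,e^{\lambda^2\nu^2/2},$$
because $\sum_iM_{ki}^2M_{ji}^2\le\nu^2$. Markov's inequality and a union bound show that the coefficient exceeds $u$ with probability at most $4c^2e^{-u^2/(2\nu^2)}$. Take $u=\nu\sqrt{6\log c}$.

**Part 3.** Each row is uniform on the sphere, so $\mathbb E\|m_k\|_4^4=3/(c+2)$ and $\mathbb E\|m_k\|_4\le(3/c)^{1/4}$. The $\ell_4$ norm is 1-Lipschitz. By (T4) and a union bound, $\nu\le2/\sqrt c$ w.h.p. Since $M\operatorname{diag}\zeta$ is again Haar distributed, Part 2 gives $\mu\le\sqrt{24}\,\varepsilon$ w.h.p. ∎

### A.2 Two Inequalities for t-Product Layers

**Lemma 7.** *Let $V$ and $W$ be t-matrices of unit norm. For all t-vectors $x$ and $p$ of compatible sizes,*
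$$\big\|V|Wx|\big\|\le\mu\|x\|,\tag{2}$$
$$2\|W^\top p\|\,\|Wx\|\le\|p\|\,\|x\|+|\langle p,Wx\rangle|.\tag{3}$$

*Proof.* The $j$-th row of $Wx$ is $(M^\top a_j)^\top$, where $a_{jk}=(\hat W_k\hat x_k)_j$. By Cauchy–Schwarz,
$$\|a_j\|_1^2\le\|x\|^2\sum_k\|(\hat W_k)_{j,:}\|^2,\qquad\text{so}\qquad\sum_j\|a_j\|_1^2\le\|x\|^2 .$$
The $k$-th slice of $|Wx|$ therefore has squared norm $\sum_j\langle m_k,|M^\top a_j|\rangle^2\le\mu^2\|x\|^2$. Multiplying by $\|\hat V_k\|^2$ and summing over $k$ proves (2).

For (3), assume $\|p\|=\|x\|=1$. Write $W$ as a matrix in orthonormal bases that begin with $p$ and $x$. Its first row and first column share exactly one entry, so
$$\|W^\top p\|^2+\|Wx\|^2\le1+\langle p,Wx\rangle^2\le1+|\langle p,Wx\rangle| .$$
The AM–GM inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

By homogeneity, assume that $x$, $w$ and all $W_l$ have unit norm. Put
$$\delta=2\mu\le\tfrac12,\qquad E=e^{2\delta L},\qquad\rho_l=s_1(W_l),\qquad D_l=\sum_{j\le l}(1-\rho_j),$$
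so that $D_L=D$.

**Step 1: Bound the forward pass.** Let $z_0=x$, $z_1=W_1x$, and $z_l=2W_l\sigma(z_{l-1})$ for $l\ge2$. Then $F(x)=\langle w,\sigma(z_L)\rangle$ and
$$z_l=W_lz_{l-1}+e_l,\qquad e_1=0,\qquad e_l=W_l|z_{l-1}|\quad(l\ge2).$$
Write $n_l=\|z_l\|$ and $n_{-1}=0$. For $l\ge2$, the vector $z_{l-1}$ is the image under $W_{l-1}$ of a vector of norm at most $2n_{l-2}$. Hence (2) gives $\|e_l\|\le\delta n_{l-2}$, which also holds for $l=1$. It follows that
$$n_l+2\delta n_{l-1}\le(\rho_l+2\delta)n_{l-1}+\delta n_{l-2}\le\Big(\frac{1+\rho_l}2+2\delta\Big)(n_{l-1}+2\delta n_{l-2}).$$
The multiplier on the right is at most $\exp(2\delta-(1-\rho_l)/2)$. By induction,
$$n_l\le Ee^{-D_l/2}.\tag{4}$$

**Step 2: Follow one output direction.** Fix a unit t-vector $p$ of the size of $z_L$. Define $p_L=p$, $p_{l-1}=W_l^\top p_l$ and $g_l=\|p_l\|$. The sequence $g_l$ is nondecreasing, and $g_l\le e^{D_l-D}$. The numbers $\phi_l=\langle p_l,z_l\rangle$ satisfy
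$$\phi_0=\phi_1=\langle p,Ax\rangle,\qquad\phi_L=\langle p,z_L\rangle,\qquad|\phi_l-\phi_{l-1}|\le\delta g_ln_{l-2}.$$

Let $\tau_l=n_{l-1}-\|W_lz_{l-1}\|\ge0$. Inequality (3) gives $2g_{l-1}(n_{l-1}-\tau_l)\le g_ln_{l-1}+|\phi_{l-1}|$, which rearranges to
$$g_ln_{l-1}\le|\phi_{l-1}|+2(g_l-g_{l-1})n_{l-1}+2g_{l-1}\tau_l .$$
We also have $n_{l-2}\le n_{l-1}+\tau_{l-1}+\|e_{l-1}\|$. Therefore, for $l\ge2$,
$$|\phi_l-\phi_{l-1}|\le\delta|\phi_{l-1}|+\delta\beta_l,\tag{5}$$
where
$$\beta_l=2(g_l-g_{l-1})n_{l-1}+g_l\big(2\tau_l+\tau_{l-1}+\|e_{l-1}\|\big).$$

**Step 3: Sum the additive errors.** For $2\le i\le j\le L$, let $\bar n=\max_{i-3\le l\le j}n_l$. Then $\sum_{l=i-1}^j\|e_l\|\le\delta L\bar n$. Since $\tau_l\le n_{l-1}-n_l+\|e_l\|$, telescoping gives $\sum_{l=i-1}^j\tau_l\le(1+\delta L)\bar n$. The increments of $g_l$ telescope as well, so
$$\sum_{l=i}^j\beta_l\le(5+4\delta L)\,g_j\bar n\le5E\,g_j\bar n .$$

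Let $l_0\ge1$ be the first index with $D_{l_0}\ge D/2$. The increments of $D_l$ are at most one. Using (4), we obtain the following.

- On the range $[2,l_0]$, we have $g_{l_0}\le e^{1-D/2}$ and $\bar n\le E$.
- On the range $[l_0+1,L]$, we have $g_L=1$ and $\bar n\le Ee^{1-D/4}$.

An empty range contributes nothing. Thus $\sum_{l=2}^L\beta_l\le28E^2e^{-D/4}$.

By (5), we can write $\phi_l=(1+\vartheta_l)\phi_{l-1}+\iota_l$ with $|\vartheta_l|\le\delta$ and $|\iota_l|\le\delta\beta_l$. Solving this recursion gives
$$|\langle p,z_L\rangle-\eta_p\langle p,Ax\rangle|\le28\,\delta E^3e^{-D/4},\tag{6}$$
where $\eta_p=\prod_{l\ge2}(1+\vartheta_l)$ lies in $[(1-\delta)^L,(1+\delta)^L]$. This interval is contained in $[1/E,E]$ and has length at most $2\delta LE$.

**Step 4: Choose one factor for all directions.** Let $u$ be a top left singular vector of $A$, and set $\eta=\eta_u$. For a unit vector $p\perp u$, (T2) gives $|\langle p,Ax\rangle|\le s_2(A)\le2^{-L/2}$. Moreover,
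$$L2^{-L/2}\le4e^{-L/4}\le4e^{-D/4}.$$
Replacing $\eta_p$ by $\eta$ in (6) therefore raises the constant from $28$ to at most $36$. Combining the components along $u$ and orthogonal to $u$,
$$\|z_L-\eta Ax\|\le\sqrt{28^2+36^2}\;\delta E^3e^{-D/4}\le100\mu\,e^{12\mu L-D/4}.$$
The theorem follows because $z\mapsto\langle w,\sigma(z)\rangle$ is 1-Lipschitz and positively homogeneous. ∎

### A.4 Proof of Corollary 3

Replace $A$ by its rank-one truncation, which lies in a single slice $k$. This turns $G$ into $G_1(x)=\psi(\langle a,\hat x_k\rangle)$, where $a\in\mathbb R^d$ and $\psi:\mathbb R\to\mathbb R$ is positively homogeneous. Let $E=e^{4\mu L}$. By Theorem 2 and (T2), every perturbed input satisfies
$$|F(x)-\eta G_1(x)|\le\Delta:=R\big(100\mu E^3+E2^{-L/2}\big)$$
for some $\eta\in[1/E,E]$.

Let $\mathcal E$ be the set of pairs $(x,y)$ such that $yG_1(x')\le E\Delta$ for some $x'\in x+\mathcal U$. Since $(E^2+1)\Delta\le\theta$, on the support of the data we have
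$$\{\tilde F\le0\}\subseteq\mathcal E\subseteq\{\tilde F\le\theta\}.$$

By homogeneity, the sublevel set of $y\psi$ at a positive level is an interval. Since $\mathcal U$ is convex, it follows that $\mathcal E=\{(x,y):\langle a,\hat x_k\rangle\in I_y\}$ for two intervals $I_{\pm1}$. For fixed $k$, such sets are Boolean combinations of the label and four half-spaces of $\mathbb R^d$, so they have VC dimension $O(d)$. Apply (T6) and a union bound over $k$. ∎

## B Robust Margin and Implicit Bias

Throughout this section, $R=\xi+\max_i\|u_i\|$.

### B.1 Reading a Nonlinear Unit through a Random Transform

For $t\in\mathbb R^K$, put $m(t)=\sum_{k\le K}t_km_k$ and $\Sigma(t)=\sum_{k\le K}t_k$.

**Lemma 8.** *Fix $K$ and $\alpha\in(0,1)$. There is a constant $C_\alpha$ such that, w.h.p. for Haar distributed $M$, one can find $\omega\in\mathbb R^c$ with $\|\omega\|\le C_\alpha$, an index $k_0$, and $0<\lambda\le C_\alpha/\varepsilon$ satisfying, for all $t$,*
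$$\big|\langle\omega,\sigma(m(t))\rangle-\sigma(\Sigma(t))\big|\le\alpha\|t\|,\tag{7}$$
$$\big|\lambda\langle m_{k_0},|m(t)|\rangle-|\Sigma(t)|\big|\le2\alpha\|t\|.\tag{8}$$

*Proof.* **Step 1: Construct $\omega$.** The first $K$ rows of $M$ have the law of $(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma$ is a $K\times c$ standard Gaussian matrix. Moreover, $\Gamma\Gamma^\top/c$ tends to the identity in probability. Put $\pi_i=\sqrt c\,(M_{1i},\dots,M_{Ki})$ and
$$I=\{i:\|\pi_i-(1,\dots,1)\|\le\alpha\}.$$
A column of $\Gamma$ lies within $\alpha/2$ of $(1,\dots,1)$ with a fixed positive probability. By the law of large numbers, $|I|\ge c/C_\alpha^2$ w.h.p. for a suitable $C_\alpha$.

Set $\omega=\sqrt c\,\mathbf 1_I/|I|$. Then $\|\omega\|\le C_\alpha$ and
$$\langle\omega,\sigma(m(t))\rangle=\frac1{|I|}\sum_{i\in I}\sigma(\langle\pi_i,t\rangle).$$
This proves (7). The same estimate holds with $|\cdot|$ in place of $\sigma$.

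**Step 2: Remove the input slices.** Let $U=\operatorname{span}(m_1,\dots,m_K)$, and let $\omega'$ be the projection of $\omega$ onto $U^\perp$. By Definition 1, the projection of $|m(t)|$ onto $U$ has norm at most $K\mu\|t\|$. Lemma 1 then gives, w.h.p. and for all $t$,
$$\big|\langle\omega',|m(t)|\rangle-|\Sigma(t)|\big|\le(\alpha+5KC_\alpha\varepsilon)\|t\|.\tag{9}$$
Taking $t$ to be a coordinate vector shows that $\omega'\ne0$ w.h.p.

**Step 3: Select a slice.** Condition on the first $K$ rows only. They determine $\omega'$ and $\bar\omega=\omega'/\|\omega'\|$. The other rows form a uniformly random orthonormal basis of $U^\perp$. Hence the numbers $b_k=\langle m_k,\bar\omega\rangle$, $k>K$, are the coordinates of a uniform unit vector in $\mathbb R^{c-K}$. Their maximum $b_{k_0}$ is $(\sqrt2+o(1))\varepsilon$ in probability. So $\lambda=\|\omega'\|/b_{k_0}$ lies in $(0,C_\alpha/\varepsilon]$ w.h.p.

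Write $m_{k_0}=b_{k_0}\bar\omega+\chi$, where $\chi\in V:=(U+\mathbb R\bar\omega)^\perp$ and $\|\chi\|\le1$. Orthogonal maps of $V$ preserve the conditional law of the rows and leave every $b_k$ unchanged. Thus $\chi$ has a rotation-invariant law in $V$. For a standard Gaussian vector $g$ in $V$,
$$\mathbb E\sup_{\|t\|\le1}|\langle\chi,|m(t)|\rangle|\le\frac{\mathbb E\sup_{\|t\|\le1}|\langle g,|m(t)|\rangle|}{\mathbb E\|g\|}\le\frac{2\sqrt K}{\mathbb E\|g\|}=O(c^{-1/2}).$$
The second inequality is (T5), since $t\mapsto|m(t)|$ is 1-Lipschitz and vanishes at zero.

By Markov's inequality, $\lambda\sup_{\|t\|\le1}|\langle\chi,|m(t)|\rangle|$ is $O(1/\sqrt{\log c})$ in probability. Since $\lambda m_{k_0}=\omega'+\lambda\chi$, estimate (9) now gives (8). ∎

### B.2 The Lower Bound in Theorem 5

**Step 1: Choose two separating functions.** Assumption 4 implies that $0\notin\Omega_{\pm1}$, and that the two compact sets $\{\pm u/\|u\|:u\in\Omega_y\}$ are disjoint. Some even continuous function on the sphere equals $y$ on each of them. By (T3), there is a finite sum
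$$h'(u)=\sum_jv_j'\Big|\sum_{k\le K}\langle a_{jk}',u_k\rangle\Big|$$
with $yh'>0$ on $\Omega_y$. Since $|z|=\sigma(z)+\sigma(-z)$, this shows that $r\le Kd$.

Let $h$ be as in (1), with total rank $r$. By compactness, we may rescale so that $yh\ge2$ and $yh'\ge2$ on $\Omega_y$. Write $a_j=(a_{jk})_{k\le K}$, and similarly $a'_j$. Apply Lemma 8 with $\alpha$ so small that
$$2\alpha R\Big(\sum_j|v_j|\,\|a_j\|+\sum_j|v_j'|\,\|a_j'\|\Big)\le1.\tag{10}$$
The first $K$ slices of any perturbed input with label $y$ form a point $u\in\Omega_y$. The networks below read only these slices.

**Step 2: Implement linear layers and absolute values.** Consider a chain $z_1=T_1x$ in which each later $z_l$ is either $T_lz_{l-1}$ or $T_l|z_{l-1}|$. A t-NN can maintain the activation $(\sigma(z_l);\sigma(-z_l))$ by using
$$W_1=\begin{pmatrix}T_1\\-T_1\end{pmatrix},\qquad W_l=\begin{pmatrix}T_l&\mp T_l\\-T_l&\pm T_l\end{pmatrix}.$$
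The upper signs give a linear step, and the lower signs give an absolute value. The network can output either $\langle v,z_L\rangle$ or $\langle v,\sigma(z_L)\rangle$, with
$$B\le2^L\|v\|\prod_l\|T_l\|.$$
Larger widths are filled with zeros.

**Step 3: Carry $r$ linear features.** For $l<L$, let $T_l$ have slices $P_1,\dots,P_K,0,\dots,0$, so that $\|T_l\|=\sqrt r$. For $k\le K$, let the $k$-th slice of $T_L$ have rows $a_{jk}^\top P_k$, and let its other slices vanish.

The $j$-th row of $z_L$ is then $m(t^j)^\top$, where $t^j_k=\langle a_{jk},P_ku_k\rangle$ and $\|t^j\|\le R\|a_j\|$. Let the readout $v$ have rows $v_j\omega^\top$. By (7) and (10), $\langle v,\sigma(z_L)\rangle$ is within $1$ of $h(u)$. The network has robust margin at least one, and $B\le C2^Lr^{L/2}$.

**Step 4: Compute the label first.** Let $L\ge2$. For $k\le K$, let the $k$-th slice of $T_1$ have rows $(a_{jk}')^\top$, and let its other slices vanish. Let the only nonzero slice of $T_2$ be slice $k_0$, equal to the row vector $(\lambda v_j')_j$. By (8) and (10),
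$$z_2=T_2|z_1|=h''(u)\,m_{k_0}^\top,\qquad|h''(u)-h'(u)|\le1 .$$

For $l\ge3$, use a linear step whose only nonzero slice is slice $k_0$, equal to the scalar $1$. The output $\langle m_{k_0}^\top,z_L\rangle$ equals $h''(u)$. The network has robust margin at least one, and $B\le C2^L/\varepsilon$.

For $L=1$, Step 3 suffices, because $r^{-1/2}\ge\varepsilon$ for large $c$. The widths used depend only on the task, and the event of Lemma 8 does not depend on $L$. ∎

### B.3 The Upper Bound in Theorem 5

Assume $\mu\le5\varepsilon\le1/4$, which holds w.h.p. Given any t-NN, let $A'$ be the truncation of $A$ to its $r-1$ largest singular values.

On inputs $x=\sum_{k\le K}u_km_k^\top$, the function $\langle\bar w,\sigma(A'x)\rangle$ has the form (1), where $P_k$ projects onto the row space of $\hat A_k'$. The total rank is less than $r$. Hence some $u\in\Omega_y$ satisfies $y\langle\bar w,\sigma(A'x)\rangle\le0$.

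The corresponding $x$ is an admissible perturbed input with $\|x\|\le R$, and $yG(x)\le Rs_r(A)$. Theorem 2 gives
$$2^{L-1}\gamma(f)\le R\big(e^{20\varepsilon L}s_r(A)+500\,\varepsilon\,e^{60\varepsilon L-D/4}\big).\tag{11}$$
Since $s_r(A)\le r^{-L/2}$ by (T2) and $D\ge0$, the upper bound follows. ∎

### B.4 Proof of Theorem 6

By (11) and the lower bound of Theorem 5, there is a constant $\kappa\in(0,1)$, depending only on the task, such that every maximizer satisfies
$$\kappa\big(r^{-L/2}+\varepsilon\big)\le e^{20\varepsilon L}s_r(A)+500\,\varepsilon\,e^{60\varepsilon L-D/4}.\tag{12}$$
Obtain $Q_l$ from $\bar W_l$ by setting its $q$ largest singular values to one and the others to zero. In each case below, these $q$ singular values are nonzero. Then
$$\Big\|\bar W_l-\frac{Q_l}{\sqrt q}\Big\|^2=\frac2q\sum_{i\le q}\big(1-\sqrt q\,s_i(\bar W_l)\big).\tag{13}$$
For $q=1$, the sum of (13) over $l$ equals $2D$. For $r\ge2$, note that $r^{-L_*/2}=\varepsilon$ and that $\varepsilon L_*\to0$. Let $C_0$ be a sufficiently large constant depending on $\kappa$, and let $c$ be large.

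**Case 1: $r=1$.** Here $s_1(A)\le\prod_ls_1(\bar W_l)\le e^{-D}$. So (12) gives $\kappa\le501e^{60\varepsilon L-D/4}$, and hence $D=O(1+\varepsilon L)$.

**Case 2: $r\ge2$ and $L\ge L_*+C_0$.** By (T2),
$$e^{20\varepsilon L}s_r(A)\le\varepsilon\,e^{20\varepsilon L_*}\big(e^{20\varepsilon}r^{-1/2}\big)^{L-L_*}\le2\varepsilon(3/4)^{C_0}\le\kappa\varepsilon/2 .$$
So (12) gives $\kappa/2\le500e^{60\varepsilon L-D/4}$, and again $D=O(1+\varepsilon L)$.

**Case 3: $r\ge2$ and $L\le L_*-C_0$.** Now $e^{60\varepsilon L}\le2$ and $\varepsilon\le2^{-C_0/2}r^{-L/2}$. So (12) gives $s_r(A)\ge\kappa r^{-L/2}/4$. By (T2),
$$\prod_{l=1}^L\prod_{i\le r}\sqrt r\,s_i(\bar W_l)\ge(\kappa/4)^r .$$
Applying $1-z\le-\log z$ to each term of (13) bounds its sum over $l$ by $2\log(4/\kappa)$. ∎

## C Useful Notions and Lemmas

**(T1) Contraction** [14, Eq. (4.20)]. Let $T\subset\mathbb R^c$ be bounded, let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $\Psi$ be convex and increasing. For independent uniform signs $\zeta_i$,
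$$\mathbb E\,\Psi\Big(\sup_{t\in T}\sum_i\zeta_i\varphi_i(t_i)\Big)\le\mathbb E\,\Psi\Big(\sup_{t\in T}\sum_i\zeta_it_i\Big).$$

**(T2) Singular values of products** [15, Theorem 3.3.4]. We have $\prod_{i\le j}s_i(VW)\le\prod_{i\le j}s_i(V)s_i(W)$. Together with the AM–GM inequality and $\|\bar W_l\|=1$, this gives
$$s_j(A)^j\le\prod_{l=1}^L\prod_{i\le j}s_i(\bar W_l)\le j^{-jL/2}.$$

**(T3) Even functions** [16, Sec. 3.5]. An even finite signed measure on the sphere that annihilates every function $u\mapsto|\langle a,u\rangle|$ is zero. Equivalently, these functions span a dense subspace of the even continuous functions on the sphere.

**(T4) Concentration on the sphere** [17, Sec. 5.1]. A 1-Lipschitz function of a uniform unit vector in $\mathbb R^c$ exceeds its mean by $u$ with probability at most $2e^{-cu^2/C}$, for an absolute constant $C$.

**(T5) Sudakov–Fernique comparison** [17, Sec. 7.2]. If a centered Gaussian process on the unit ball of $\mathbb R^K$ satisfies $\mathbb E(X_t-X_{t'})^2\le\|t-t'\|^2$, then $\mathbb E\sup_tX_t\le\sqrt K$. If also $X_0=0$, then $\mathbb E\sup_t|X_t|\le2\sqrt K$.

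**(T6) Uniform convergence** [17, Sec. 8.3, with the bounded differences inequality]. For a class of sets of VC dimension $V\ge1$, with probability at least $1-e^{-t}$, all empirical frequencies on $N$ i.i.d. examples are within $C\sqrt{(V+t)/N}$ of the true probabilities.
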